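\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{NESTA-LASSO revisited: A short proof of local linear convergence
from a scalar recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of the theorem of Gu,
Lim, and Wu on restarting Nesterov's method for the \textsc{lasso} problem.
Near a non-degenerate sparse solution, a whole restart cycle is a linear map,
and its norm is controlled by a scalar recurrence. Under the \textit{restricted
isometry property} (\textsc{rip}), one inequality for this recurrence gives
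local linear convergence for every restart period. No error bound, uniqueness
theorem, or convergence theorem for Nesterov's method is used.

A second look at the recurrence shows that the period $e\sqrt{L/\delta}$ reduces
the error by a factor $e$ per cycle, where $L$ is the Lipschitz constant of the
gradient and $\delta$ is the lower \textsc{rip} bound. This is the constant
stated in the theorem. The usual restart argument needs twice this period, and
so does the original proof once two factors of $2$ are restored.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the \textsc{lasso} problem
\begin{equation}\label{lasso}
\textsc{ls}(\tau)\quad \min\; f(x):=\tfrac12\lVert Ax-b\rVert_2^2
\quad\text{s.t.}\quad \lVert x\rVert_1\le\tau,
\end{equation}
where $A\in\R^{m\times n}$, $m<n$, and $\tau>0$. The objective is not strongly
convex, and Nesterov's accelerated method \cite{Nes} comes with only a sublinear
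guarantee. Gu, Lim, and Wu \cite{GLW} restart the method every $K$ steps from a
new prox-center, and use it inside their basis pursuit solver \textsc{parnes}.

Their main result \cite[Theorem~3]{GLW} assumes that the solution $x^*$ is
$s$-sparse and non-degenerate, and that $A$ has the \textsc{rip} of order $2s$.
Its first part asserts local linear convergence for $K>\sqrt{L/\delta}$. Its
second part asserts that $k_{\mathrm{opt}}=e\sqrt{L/\delta}$ is the optimal
period, and that with this period the prox-centers satisfy
$\lVert p_j-x^*\rVert_2\le e^{-j}\lVert p_0-x^*\rVert_2$. The quantity minimized
in \cite{GLW} is
\begin{equation}\label{count}
N(K)=\frac{K\log(1/\varepsilon)}{\log\bigl(K\sqrt{\delta/L}\,\bigr)},
\qquad K>\sqrt{L/\delta},
\end{equation}
their estimate of the number $j\cdot K$ of iterations needed for relative
accuracy $\varepsilon\in(0,1)$. We use the word optimal in the same sense.

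Both the original proof and the later proofs by quadratic growth \cite{FQ,NNG}
work with function values. They bound $f-f(x^*)$ from above by Nesterov's
theorem, and from below by the squared distance to the solution. We need neither
bound. Close to $x^*$, every projection in a cycle is the projection onto one
affine subspace, so the cycle is a matrix whose norm we can estimate directly.
Three short lemmas then give the first part for every $K$, and a fourth gives
the constant in the second part (cf.\ Theorem~\ref{thm:main}). Earlier work,
including the sources of the ideas we use, is described in
Section~\ref{sec:other}.

\subsection{Notation and terminology}

A vector with exactly $s\ge1$ nonzero entries is called $s$-sparse. We write
$A_j$ for the $j$-th column of $A$, and $A_I$, $x_I$ for the columns and entries
indexed by $I$. The identity matrix is $\Id$, and $\preceq$ is the positive
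semidefinite order. The constant $L$ satisfies $L\ge\lVert A\rVert_2^2$. The
\textsc{rip} of order $2s$ says that, for some $\delta_{2s}\in(0,1)$,
\begin{equation}\label{rip}
(1-\delta_{2s})\lVert x\rVert_2^2\le\lVert Ax\rVert_2^2\le
(1+\delta_{2s})\lVert x\rVert_2^2
\end{equation}
for all $x$ with at most $2s$ nonzero entries. Since $m<n$, this forces $2s<n$.
We put $\delta=1-\delta_{2s}$. Numbers of results and equations in \cite{GLW}
refer to the arXiv version.

\subsection{Organization of the paper}

Section~\ref{sec:alg} recalls the algorithm and describes the $l_1$-projector
near the solution. Section~\ref{sec:opt} proves the theorem and its ``almost
always'' corollary, and comments on the constants. Section~\ref{sec:other}
compares our argument with the existing ones, and Section~\ref{sec:concl}
concludes.

\section{NESTA-LASSO}\label{sec:alg}

\subsection{Nesterov's algorithm with prox-center updates}

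Let $\proj_1$ be the Euclidean projection onto the ball
$\lVert x\rVert_1\le\tau$. One cycle of \textsc{nesta-lasso-k}
\cite[Algorithm~2]{GLW} starts from a prox-center $c$, sets $x_0=c$, and
computes for $k=0,\dots,K$
\begin{align*}
y_k&=\proj_1\Bigl(x_k-\frac1L\nabla f(x_k)\Bigr),\\
z_k&=\proj_1\Bigl(c-\frac1L\sum_{i=0}^k\frac{i+1}{2}\nabla f(x_i)\Bigr),\\
x_{k+1}&=\frac{2}{k+3}z_k+\frac{k+1}{k+3}y_k.
\end{align*}
It returns the new prox-center $T(c)=\proj_1(y_K-\nabla f(y_K)/L)$. The
algorithm generates $p_{j+1}=T(p_j)$ from an initial point $p_0$, which need not
be sparse.

\subsection{The $l_1$-projector near the solution}

Let $x^*$ be an $s$-sparse solution of \eqref{lasso}, with support $I$ and sign
vector $\sigma=\sgn(x^*)$. By the optimality conditions, there is a
$\gamma\ge0$ with
\begin{equation}\label{kkt}
A_I^\top(b-Ax^*)=\gamma\sigma_I,\qquad
|A_j^\top(b-Ax^*)|\le\gamma\quad(j\notin I).
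\end{equation}
The solution is \textit{non-degenerate} if all these inequalities are strict. In
that case $\gamma>0$, so $\nabla f(x^*)\ne0$ and $\lVert x^*\rVert_1=\tau$. Let
$\Pi$ be the orthogonal projector onto
\[
V=\{h\in\R^n: h_j=0\text{ for }j\notin I,\ \ \sigma^\top h=0\}.
\]

\begin{lemma}\label{lem:proj}
Suppose $x^*$ is non-degenerate and $t>0$. For all sufficiently small
$h\in\R^n$,
\[
\proj_1\bigl(x^*-t\nabla f(x^*)+h\bigr)=x^*+\Pi h.
\]
\end{lemma}

\begin{proof}
Write the argument of $\proj_1$ as $p+v$, with $p=x^*+\Pi h$ and
$v=-t\nabla f(x^*)+(h-\Pi h)$. For small $h$ we have $\sgn(p)=\sigma$, so
$\lVert p\rVert_1=\sigma^\top p=\tau$. Both summands of $v$ are orthogonal to
$V$, so $v_I=\lambda\sigma_I$ with $\lambda=\sigma^\top v/s$. The inequalities
$|v_j|<\lambda$ for $j\notin I$ hold at $h=0$, and hence for small $h$. Thus
$v^\top x\le\lambda\tau=v^\top p$ whenever $\lVert x\rVert_1\le\tau$, which says
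that $p=\proj_1(p+v)$.
\end{proof}

\section{Local linear convergence and optimality}\label{sec:opt}

We first reduce a cycle to a scalar recurrence, then estimate the recurrence,
and finally deduce the theorem.

\subsection{Reduction to a scalar recurrence}

For $\mu\in(0,1]$, put
\[
q=1-\mu,\qquad a_k=\frac{\mu(k+1)}2,\qquad
S_k=\sum_{i=0}^k a_i=\frac{\mu(k+1)(k+2)}4,
\]
and consider, for $k\ge1$,
\begin{equation}\label{rec}
\xi_k=\frac{2\zeta_{k-1}+k\eta_{k-1}}{k+2},\qquad
\eta_k=q\xi_k,\qquad \zeta_k=\zeta_{k-1}-a_k\xi_k.
\end{equation}
This is Nesterov's method for the function $\mu\xi^2/2$. From now on,
$(\xi_k,\eta_k,\zeta_k)$ denotes the solution with
$(\xi_0,\eta_0,\zeta_0)=(1,q,1-\mu/2)$. It also satisfies \eqref{rec} at $k=0$
if we set $\zeta_{-1}=1$ and $\eta_{-1}=0$. To allow for a prox-center outside
$x^*+V$, we use a second solution, marked with hats, which starts from
$(\hat\eta_0,\hat\zeta_0)=(1,1/2)$. All of these quantities are polynomials
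in~$\mu$.

\begin{lemma}\label{lem:lin}
Suppose $A$ satisfies \eqref{rip} and $x^*$ is $s$-sparse and non-degenerate.
There is a matrix $M$ such that $T(x^*+h)=x^*+Mh$ for all sufficiently small
$h\in\R^n$, and
\[
\lVert M\rVert_2^2\le\max_{\delta/L\le\mu\le1}\Phi(\mu),\qquad
\Phi(\mu):=q^2\bigl(\eta_K^2+\mu q\,\hat\eta_K^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $G=A^\top A/L$, $H=\Pi G\Pi$, and $B=\Pi G(\Id-\Pi)$. Start the cycle at
$c=x^*+h$, and write $X_k,Y_k,Z_k$ for $x_k-x^*,y_k-x^*,z_k-x^*$. We have
$\nabla f(x_k)/L=\nabla f(x^*)/L+GX_k$. The cycle makes finitely many
projections, so by induction Lemma~\ref{lem:proj} applies to each of them once
$h$ is small enough. It gives
\[
Y_0=(\Id-H)\Pi h-Bh,\qquad Z_0=(\Id-\tfrac12H)\Pi h-\tfrac12Bh,
\]
and for $1\le k\le K$, since $X_k\in V$,
\[
X_k=\frac{2Z_{k-1}+kY_{k-1}}{k+2},\qquad Y_k=(\Id-H)X_k,\qquad
Z_k=Z_{k-1}-\frac{k+1}2HX_k.
\]
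This is \eqref{rec} with $H$ in place of $\mu$. The last projection gives
$T(c)-x^*=(\Id-H)Y_K$, so
\begin{equation}\label{M}
M=(\Id-H)\bigl(\eta_K(H)\Pi-\hat\eta_K(H)B\bigr).
\end{equation}
Now $B\Pi=0$, and $0\preceq G\preceq\Id$ implies
$H^2+BB^\top=\Pi G^2\Pi\preceq H$. Hence $MM^\top\preceq\Phi(H)\Pi$. By
\eqref{rip}, the eigenvalues of $H$ on $V$ lie in $[\delta/L,1]$.
\end{proof}

\subsection{Two estimates for the recurrence}

The next lemma is all that linear convergence requires.

\begin{lemma}\label{lem:energy}
For every $k\ge0$,
\begin{equation}\label{energy}
\zeta_k^2+S_k\eta_k^2+\sum_{i=0}^k a_i\xi_i^2\le1,\qquad
\hat\zeta_k^2+S_k\hat\eta_k^2\le\frac{1+2\mu}4.
\end{equation}
Moreover, $|\xi_k|\le1$, $|\eta_k|\le q$, and $|\hat\eta_k|\le1$.
\end{lemma}

\begin{proof}
The first equation of \eqref{rec} reads
$a_k\zeta_{k-1}=S_k\xi_k-S_{k-1}\eta_{k-1}$, where $S_{-1}=0$. Squaring the
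third equation and using $2\xi_k\eta_{k-1}\le\xi_k^2+\eta_{k-1}^2$ gives
\[
\zeta_k^2=\zeta_{k-1}^2+2S_{k-1}\xi_k\eta_{k-1}-(2S_k-a_k^2)\xi_k^2
\le\zeta_{k-1}^2+S_{k-1}\eta_{k-1}^2-(S_k+a_k-a_k^2)\xi_k^2.
\]
Since $a_k^2\le\mu S_k$, we have $S_k-a_k^2\ge q^2S_k$, and so
\[
\zeta_k^2+S_k\eta_k^2+a_k\xi_k^2\le\zeta_{k-1}^2+S_{k-1}\eta_{k-1}^2.
\]
Summing from $k=0$ for the first solution, and from $k=1$ for the second, proves
\eqref{energy}. In particular $|\zeta_k|,|\hat\zeta_k|\le1$. The remaining
bounds follow by induction, because the first equation of \eqref{rec} is a
convex combination.
\end{proof}

Lemma~\ref{lem:energy} gives $|\eta_K|\le1/e$ when $\mu K^2\ge4e^2$. The sole
purpose of the following lemma is to remove the factor $4$; note that $7<e^2$.

\begin{lemma}\label{lem:sharp}
If $\mu K^2\ge7$, then $|\eta_K|\le1/e$.
\end{lemma}

\begin{proof}
If $\mu\ge2/3$, then $|\eta_K|\le q\le1/3$. So let $\mu<2/3$, and note that
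$K\ge4$. We show that $|\xi_K|\le1/e$. Eliminating $\eta$ and $\zeta$ from
\eqref{rec} gives
\begin{equation}\label{three}
(k+3)(\xi_k-\xi_{k+1})=(k+2)\mu\xi_k+kq(\xi_{k-1}-\xi_k),\qquad k\ge0,
\end{equation}
where the last term is absent for $k=0$.

\smallskip
\noindent\textit{Case 1: $\xi_0,\dots,\xi_K$ are all positive.} For $k<K$, let
$r_k=1-\xi_{k+1}/\xi_k<1$. Dividing \eqref{three} by $\xi_k$ gives $r_0=2\mu/3$
and
\[
(k+3)r_k=(k+2)\mu+kF(r_{k-1}),\qquad
F(r):=\frac{qr}{1-r}=r+\frac{r(r-\mu)}{1-r}.
\]
We claim that
\[
r_k\ge R_k:=\frac{\mu(k+2)}4+\frac{\mu^2k(k-1)(k-2)}{96}.
\]
This is immediate for $k=0,1$. It holds for $k=2$ because
$F(r_1)\ge F(3\mu/4)\ge\mu/2$ when $\mu<2/3$. For $k\ge3$, induction gives
$r_{k-1}\ge R_{k-1}\ge\mu(k+1)/4\ge\mu$. Hence
$F(r_{k-1})\ge R_{k-1}+\mu^2(k+1)(k-3)/16$, and substituting yields
\[
(k+3)(r_k-R_k)\ge\frac\mu2+\frac{\mu^2k(k-5)}{16}\ge\frac\mu2-\frac{3\mu^2}8>0.
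\]
This proves the claim. Now $\xi_K=\prod_{k<K}(1-r_k)\le\exp(-\sum_{k<K}R_k)$,
and
\[
\sum_{k<K}R_k=\frac{\mu K(K+3)}8+\frac{\mu^2K(K-1)(K-2)(K-3)}{384}
\ge\frac78\Bigl(1+\frac3K\Bigr)+\frac{49}{384}\Bigl(1-\frac6K\Bigr)>1,
\]
since $7/8+49/384=385/384$.

\smallskip
\noindent\textit{Case 2: there is a first index $\ell\le K$ with
$\xi_\ell\le0$.} By \eqref{three},
\[
\xi_1=\frac{1+2q}3,\qquad \xi_2=\frac{1+3q+8q^2}{12},\qquad
\xi_3=\frac{1+q+10q^2+48q^3}{60},
\]
so $\ell\ge4$. As $\eta_{\ell-1}>0$ and $|\zeta_{\ell-1}|\le1$, \eqref{rec}
shows that $\zeta_{\ell-1}<0$ and $|\xi_\ell|\le2/(\ell+2)\le1/3$. Let
$k\ge\ell$. The sequence $\zeta_{-1},\dots,\zeta_k$ starts at $1$ and takes a
negative value, so its total variation $\sum_{i=0}^k a_i|\xi_i|$ is at least
$1+|\zeta_k|$. By \eqref{energy},
\[
1-\zeta_k^2\ge\sum_{i=0}^k a_i(\eta_k^2+\xi_i^2)
\ge2|\eta_k|\sum_{i=0}^k a_i|\xi_i|\ge2|\eta_k|(1+|\zeta_k|).
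\]
Thus $|\zeta_k|\le1-2|\eta_k|$, and \eqref{rec} gives
\[
(k+3)|\xi_{k+1}|\le2|\zeta_k|+(k+1)|\eta_k|\le2+(k-3)|\xi_k|.
\]
So $|\xi_k|\le1/3$ implies $|\xi_{k+1}|\le1/3$, and therefore
$|\xi_K|\le1/3<1/e$.
\end{proof}

\subsection{Local linear convergence of NESTA-LASSO}

We can now prove Theorem~3 of \cite{GLW}, with the restriction on $K$ removed
from its first part.

\begin{theorem}\label{thm:main}
Let $A$ have the \textsc{rip} of order $2s$, and let $x^*$ be an $s$-sparse,
non-degenerate solution of \eqref{lasso}. For each integer $K\ge1$, there is a
ball centered at $x^*$ such that the following holds for all $p_0$ in it.
\begin{enumerate}[\upshape (i)]
\item The prox-centers converge linearly: for all $j\ge0$,
\[
\lVert p_{j+1}-x^*\rVert_2\le
\min\Bigl\{1-\frac\delta L,\ \frac2K\sqrt{\frac L\delta}\Bigr\}
\lVert p_j-x^*\rVert_2.
\]
\item The estimate \eqref{count} is smallest at
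$k_{\mathrm{opt}}:=e\sqrt{L/\delta}$, where it equals
$k_{\mathrm{opt}}\log(1/\varepsilon)$. If $K\ge k_{\mathrm{opt}}$, then for all
$j\ge0$,
\[
\lVert p_j-x^*\rVert_2\le e^{-j}\lVert p_0-x^*\rVert_2.
\]
In particular, the minimal count is achieved up to rounding: with
$K=\lceil k_{\mathrm{opt}}\rceil$, relative accuracy $\varepsilon$ is reached
within $\lceil\log(1/\varepsilon)\rceil$ cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a ball centered at $x^*$ on which Lemma~\ref{lem:lin} applies. If
$\lVert M\rVert_2\le1$, then $T$ maps this ball into itself. It therefore
suffices to bound $\Phi(\mu)$ for $\delta/L\le\mu\le1$.
\begin{enumerate}[\upshape (i)]
\item Lemma~\ref{lem:energy} gives both
\[
\Phi(\mu)\le q^2(q^2+\mu q)=q^3\le\Bigl(1-\frac\delta L\Bigr)^2
\quad\text{and}\quad
\Phi(\mu)\le\frac{q^2(1+\mu)}{S_K}\le\frac1{S_K}\le\frac{4L}{\delta K^2}.
\]
\item If $K\ge k_{\mathrm{opt}}$, then $4S_K\ge\mu K^2\ge e^2$. Hence
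$\eta_K^2\le e^{-2}$ by Lemma~\ref{lem:sharp}, and
$\hat\eta_K^2\le(1+2\mu)e^{-2}$ by \eqref{energy}. Since $q^2(1+2\mu)\le1$,
\[
\Phi(\mu)\le e^{-2}(q^2+\mu q)\le e^{-2}.
\]
Finally, $N(K)=\sqrt{L/\delta}\,\log(1/\varepsilon)\cdot t/\log t$ with
$t=K\sqrt{\delta/L}>1$, and $t/\log t$ takes its minimum value $e$ at $t=e$.
\qedhere
\end{enumerate}
\end{proof}

The errors of the inner iterates of a cycle are fixed linear functions of
$p_j-x^*$, so they decay at the same rate.

In \cite{GLW}, problems are parametrized by $(A,b,\gamma)$, and ``almost
always'' refers to Lebesgue measure on these triples. We recover
\cite[Corollary~1]{GLW} as follows.

\begin{corollary}\label{cor:generic}
Among problems with the \textsc{rip} of order $2s$ and an $s$-sparse solution,
the solution is almost always non-degenerate. Thus the conclusions of
Theorem~\ref{thm:main} almost always hold.
\end{corollary}

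\begin{proof}
By \eqref{rip}, any $s+1$ columns of $A$ are independent. Let $P$ be the
orthogonal projector onto the range of $A_I$. The equation in \eqref{kkt} gives
\[
b-Ax^*=(\Id-P)b+\gamma A_I(A_I^\top A_I)^{-1}\sigma_I.
\]
If $x^*$ is degenerate, then $A_j^\top(b-Ax^*)=\pm\gamma$ for some $j\notin I$.
For fixed $A$ and $\gamma$, this confines $b$ to a hyperplane, because
$(\Id-P)A_j\ne0$. There are finitely many choices of $I$, $\sigma$, $j$, and the
sign, so Fubini's theorem completes the proof.
\end{proof}

The corollary is not vacuous. The non-degenerate triples form an open set, since
$x^*_I=(A_I^\top A_I)^{-1}(A_I^\top b-\gamma\sigma_I)$ is continuous in the
data. To produce one from any matrix satisfying \eqref{rip}, choose an
$s$-sparse $x^*$, set $\gamma=1$ and $b=Ax^*+A_I(A_I^\top A_I)^{-1}\sigma_I$,
and scale down the columns outside $I$.

\subsection{Remarks on the constants}\label{sec:const}

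The proof in \cite{GLW} goes through the contraction factor
$\sqrt{L/\delta}/K$ for every $K>\sqrt{L/\delta}$; see (18) there. Two factors
of $2$ are lost in deriving it. Equation (7) there has $L/(k(k+1))$ where
\cite[Theorem~2]{Nes} gives $2L/((k+1)(k+2))$, and equation (13) omits the
$\frac12$ in $f$. With these restored, that argument gives the factor
$2\sqrt{L/\delta}/K$ of Theorem~\ref{thm:main}(i), and the period
$2k_{\mathrm{opt}}$.

The factor $\sqrt{L/\delta}/K$ is not part of the statement of
\cite[Theorem~3]{GLW}, and it is false in general. Let $C\in\R^{4\times5}$ have
orthonormal rows orthogonal to the all-ones vector, and take
\[
A=\begin{bmatrix}10^{-2}\,\Id_2&0\\0&C\end{bmatrix},\qquad
b=(1,1,0,0,0,0)^\top,\qquad\tau=2.
\]
If $w$ has a zero entry, then $\lVert Cw\rVert_2^2\ge\lVert w\rVert_2^2/5$. So
$L=1$, and \eqref{rip} holds with $s=2$ and $\delta=10^{-4}$. The solution
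$x^*=(1,1,0,\dots,0)^\top$ is non-degenerate. By \eqref{M}, a cycle multiplies
small errors in $V$ by $q^2\xi_K$, with $\mu=10^{-4}$. Since $\xi_k\le1$,
induction in \eqref{three} gives $\xi_k-\xi_{k+1}\le\mu(k+3)/4$, and hence
$\xi_K\ge1-\mu K(K+5)/8$. For $K=150$ we get $q^2\xi_K>0.7$, whereas
$\sqrt{L/\delta}/K=2/3$.

The same matrix shows that optimality of $k_{\mathrm{opt}}$ cannot be read as a
claim about the actual iteration count on each problem. For
$b=(1,0,\dots,0)^\top$ and $\tau=1$, we have $s=1$, $V=\{0\}$, and $M=0$. Near
the solution, a single cycle of any length then solves the problem exactly.

\section{Other proof techniques and tools}\label{sec:other}

We describe the closest earlier arguments, and what we have taken from each.

\subsection{Sparsity of the prox-centers \cite{GLW}}

The original proof uses the sorting formula for $\proj_1$ to find regions on
which the projection is sparse. A uniqueness theorem, a compactness argument,
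and Nesterov's theorem place the last gradient step of a cycle in such a region.
The \textsc{rip} and the monotonicity of projected gradient steps then turn
function values into distances. We keep the idea that non-degeneracy stabilizes
the support of the projection, and the minimization of \eqref{count}. Applying
that idea to every projection in the cycle makes the other tools unnecessary.

\subsection{Quadratic growth \cite{FQ,NNG}}

The shortest earlier route to linear convergence that we know has three steps.
Hoffman's error bound \cite{Hof} shows that $f$ grows quadratically away from
the solution set, as in Necoara, Nesterov, and Glineur \cite{NNG}. Nesterov's
theorem then gives a contraction for long periods. A further induction, due to
Fercoq and Qu \cite{FQ} for two closely related accelerated methods, covers
short periods. This route is global and needs no non-degeneracy, so its scope is
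wider than ours. However, its rate is expressed through a Hoffman constant, and
even with growth constant $\delta$ it needs a period of about
$2k_{\mathrm{opt}}$ to guarantee the factor $1/e$. For the local theorem,
Lemmas~\ref{lem:proj}--\ref{lem:energy} replace all three steps. The first
inequality in \eqref{energy} is Nesterov's potential estimate \cite{Nes} for a
quadratic in one variable, where the slack in the convexity inequality is known
exactly and can be kept.

\subsection{Identification and spectral analysis \cite{BM,LFP,OC,TBZ}}

Lemma~\ref{lem:proj} is an elementary instance of the identification of active
constraints studied by Burke and Mor\'e \cite{BM}. O'Donoghue and Cand\`es
\cite{OC} analyze restarting on quadratics one eigenvalue at a time, with the
momentum frozen, and observe that sparse regression becomes quadratic once the
support is found. Tao, Boley, and Zhang \cite{TBZ} and Liang, Fadili, and
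Peyr\'e \cite{LFP} obtain local rates for \textsc{fista} and related methods
from the linearized iteration. Lemma~\ref{lem:lin} applies this approach to an
entire cycle.

On quadratics, Nesterov's method is known to be described in the limit by the
Bessel function $J_1$ \cite{PMPP,SBC}. This suggested Lemma~\ref{lem:sharp},
whose first case uses the classical Riccati substitution. We have not found that
lemma, or another proof of the factor $1/e$ at the period $k_{\mathrm{opt}}$, in
the literature. Exceptional hyperplanes like those in
Corollary~\ref{cor:generic} are standard in work on the degrees of freedom of
the \textsc{lasso} \cite{DKFPC,TT}.

\section{Conclusions}\label{sec:concl}

Near a non-degenerate solution, a cycle of \textsc{nesta-lasso-k} is the matrix
\eqref{M}. One inequality for the recurrence \eqref{rec} shows that this matrix
is a contraction for every period, and a second shows that its norm is at most
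$1/e$ from the period $e\sqrt{L/\delta}$ onward. The theorem of Gu, Lim, and Wu
follows with its stated constants. In Theorem~\ref{thm:main}, the \textsc{rip}
is used only on $V$, so $\delta$ may be replaced by the smallest eigenvalue of
$A_I^\top A_I$.

\end{document}
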